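# An Elementary Proof of the Adversarial Identification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botosaru, Loh, and Muris (2024) show that the zeros of a maximin discrepancy function contain the identified set of a dominated model, and that the two sets agree under a convexity condition. Existing proofs of this result, and of the Kraft–Le Cam theorem behind it, invoke a separation or minimax theorem. This note gives a short proof that uses only the existence of densities and the monotone and dominated convergence theorems. The separating function is constructed by adding up model densities so as to lower a logistic potential. The argument proves the theorem in full and also gives the exact value of the discrepancy function.

## 1. Introduction

Sharpness is usually the difficult part of an identification argument. It is easy to check that a parameter value compatible with the data satisfies the model's observable implications. The converse requires finding, for each incompatible value, an implication that fails.

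Botosaru, Loh, and Muris (2024), henceforth BLM, obtain such a converse for a large class of models. Suppose that the observables take values in $\mathcal Z$ and have law $\mu_Z^*$. At a parameter value $\theta\in\Theta$, the model generates a set $\mathcal M_\theta$ of probability measures on $\mathcal Z$, with total variation closure $\overline{\mathcal M}_\theta$. The identified set is

$$
\Theta_{\mathrm I}\equiv\{\theta\in\Theta:\mu_Z^*\in\overline{\mathcal M}_\theta\}.
\tag{1}
$$

BLM compare it with the zeros of the discrepancy function

$$
T(\theta)\equiv\sup_{\phi\in\Phi_b(\mathcal Z)}\ \inf_{\mu\in\mathcal M_\theta}\big(\mathrm E_{\mu_Z^*}[\phi]-\mathrm E_\mu[\phi]\big),
\tag{2}
$$

where $\Phi_b(\mathcal Z)$ consists of the measurable maps $\phi:\mathcal Z\to[0,1]$, called features. If $\theta\notin\Theta_{\mathrm I}$, each model measure differs from $\mu_Z^*$ on some event. The difficulty is to produce one feature that works against all model measures at once.

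This note constructs that feature directly. It has three advantages over the existing arguments.

First, it needs only integration theory. It uses no separation theorem, minimax theorem, variational principle, dual space, or compactness.

Second, it is short. BLM's argument is also brief once the Hahn–Banach separation theorem and the duality $(L^1)^*=L^\infty$ are granted, but those theorems are what produce the feature. Here one inequality, one increasing sequence, and one derivative replace both of them.

Third, it shows what the feature looks like. The feature is a logit whose index is proportional to the difference between the observed density and a mixture of model densities.

### 1.1. Related literature

The contribution of this note is the proof. The statement is a case of a classical theorem on hypothesis testing, which Kraft (1955) credits to Le Cam and proves by Hahn–Banach separation. Le Cam (1986, p. 476) obtains a version for generalized tests from a minimax theorem. See Larsson, Ramdas, and Ruf (2026) for the history.

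BLM's proof, in their Proposition 4, also uses separation. So does their later treatment (Botosaru, Loh, and Muris, 2026), which allows arbitrary measurable spaces and notes that the discrepancy is a total variation distance. Two recent papers extend the testing theorem to undominated families. Larsson, Ramdas, and Ruf (2026) use Fan's minimax theorem and weak-\* compactness of the finitely additive probabilities, and return to the dominated case through Hahn–Banach. Klein and Köstenberger (2026) use Sion's minimax theorem and an extension of $L^1$–$L^\infty$ duality. The present note concerns only the dominated case, which is the setting of BLM's main theorem.

The techniques used below have precedents. Repeated near-minimization over a shrinking set of moves is the device behind the principles of Ekeland (1974) and Brézis and Browder (1976). Obtaining a dual object from the first-order condition of a smooth function is also familiar. Examples are the log-sum-exp proof of Gordan's theorem in Borwein and Lewis (2000, Section 2.2) and the construction of martingale measures in Rogers (1994). Dodu and Morillon (1999) use Ekeland's principle to obtain a Hahn–Banach theorem for smooth Banach spaces. Stagewise reduction of a logistic loss is the idea of logistic boosting (Friedman, Hastie, and Tibshirani, 2000).

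What is particular here is that every move adds a nonnegative function, and the distance from $\mu_Z^*$ to the model bounds the total mass added. The limit therefore exists by monotone convergence. I am not aware of an earlier proof of the theorem along these lines.

**Organization.** Section 2 states the theorem, reduces it to a formula for $T(\theta)$, and explains the construction. Appendix A collects remarks. Appendix B proves the formula and can be read without them.

**Notation.** The set of probability measures on $\mathcal Z$ is $\mathcal P(\mathcal Z)$. Closures are taken in this set under the distance $\|\mu-\nu\|_{\mathrm{TV}}\equiv\sup_B|\mu(B)-\nu(B)|$, where $B$ ranges over measurable sets. The set of finite mixtures of members of $\mathcal M$ is $\mathrm{co}(\mathcal M)$, and its closure is $\overline{\mathrm{co}}(\mathcal M)$. Finally, $x^+\equiv\max\{x,0\}$, $\Lambda(x)\equiv e^x/(1+e^x)$, and $\inf\emptyset=+\infty$.

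## 2. Main result

Write $\Theta_{\mathrm{MI}}\equiv\{\theta\in\Theta:T(\theta)=0\}$. BLM impose two conditions.

**Assumption 2.1.** The sample space $\mathcal Z$ is Polish and carries its Borel $\sigma$-algebra.

**Assumption 2.2.** Each family $\mathcal M_\theta$ is dominated by a $\sigma$-finite measure $\lambda_\theta$ on $\mathcal Z$.

The observed law need not be dominated by $\lambda_\theta$. Assumption 2.1 is listed only to match the original statement, as the proof works on any measurable space.

**Theorem 1** (BLM, Theorem 1). *Under Assumptions 2.1 and 2.2, $\Theta_{\mathrm I}\subseteq\Theta_{\mathrm{MI}}$ for every $\mu_Z^*\in\mathcal P(\mathcal Z)$. If every $\overline{\mathcal M}_\theta$ is convex, then $\Theta_{\mathrm I}=\Theta_{\mathrm{MI}}$.*

*Proof.* If $\mathcal M_\theta$ is empty, $\theta$ lies in neither set. Otherwise, Proposition 1 in Appendix B shows that $T(\theta)$ is the total variation distance from $\mu_Z^*$ to $\mathrm{co}(\mathcal M_\theta)$. Hence

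$$
\Theta_{\mathrm{MI}}=\{\theta\in\Theta:\mu_Z^*\in\overline{\mathrm{co}}(\mathcal M_\theta)\}.
\tag{3}
$$

The first claim follows from $\overline{\mathcal M}_\theta\subseteq\overline{\mathrm{co}}(\mathcal M_\theta)$. If $\overline{\mathcal M}_\theta$ is convex, it is a closed set containing $\mathrm{co}(\mathcal M_\theta)$, which gives the reverse inclusion. ∎

### Intuition

BLM read (2) as a game in which a critic chooses the feature and a defender chooses the model measure. The construction in Appendix B can be described informally in the same terms.

Let $p$ be the observed density, and fix a target gap $c$ below the distance from $\mu_Z^*$ to $\mathrm{co}(\mathcal M_\theta)$. The defender builds up a weighted sum $s$ of model densities. Terms may be added but never removed. If $s$ has total mass $t$, its shortfall relative to the data is $tp-s$. The critic plays the feature $\phi=\Lambda(tp-s)$, which is large where the shortfall is large.

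The defender tries to lower the potential

$$
\int\log\big(1+e^{tp-s}\big)-ct.
$$

Adding a little of the density of $\mu$ changes this potential at the rate $\mathrm E_{\mu_Z^*}[\phi]-\mathrm E_\mu[\phi]-c$. The defender thus gains from any model measure that holds the critic's gap below $c$.

Because no mixture is close to the data, the potential grows at least linearly in $t$. The defender therefore adds only a finite total mass, and $s$ increases to a limit. If each addition is nearly the best available, no addition helps at the limit. The critic's feature then has a gap of at least $c$ against every model measure.

## Appendix A. Additional remarks

**Remark A.1** (Form of the separating feature). For each $\varepsilon>0$, the proof in Appendix B attains the supremum in (2) to within $\varepsilon$ by a feature

$$
\phi=\Lambda\big(t(p-\bar q)\big),\qquad 0\le t\le 2/\varepsilon,
$$

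where $\bar q$ is the density of a countable mixture of members of $\mathcal M_\theta$. Indeed, the limit $s$ in Step 2 is almost everywhere a countable sum of nonnegative multiples of model densities, and its mass is at most $2/\varepsilon$. This is a statement about the limit. No guarantee is claimed after finitely many additions.

**Remark A.2** (Why the potential is smooth). Using $x^+$ in place of $\log(1+e^x)$ would suggest an indicator as the feature, and indicators do not suffice. Let $\mathcal M_\theta$ be the laws on $\{0,1,2\}$ with mean one, and let $\mu_Z^*$ be uniform on $\{1,2\}$. An event containing $1$ has probability one under the point mass at $1$. Any other event is at least as likely under the uniform law on $\{0,2\}$ as under $\mu_Z^*$. So no indicator has a positive gap against the whole model, whereas $\phi(z)=z/2$ has gap $1/4$.

**Remark A.3** (Convexity and domination). By (1) and (3), $\Theta_{\mathrm I}=\Theta_{\mathrm{MI}}$ holds for every $\mu_Z^*$ only if $\overline{\mathcal M}_\theta=\overline{\mathrm{co}}(\mathcal M_\theta)$ for every $\theta$. This recovers the necessity of convexity in BLM's Proposition 4(c).

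Domination is used to give all model measures densities with respect to one measure. It cannot simply be dropped: for the finitely supported laws on $[0,1]$ and uniform $\mu_Z^*$, the discrepancy is zero and the distance is one. See BLM (Remark A.3) and Larsson, Ramdas, and Ruf (2026, Example 1.3).

## Appendix B. Proofs

The following proposition is the Kraft–Le Cam formula for one measure against a family.

**Proposition 1.** *Let $\mathcal Z$ be a measurable space, and let $\mathcal M_\theta\subseteq\mathcal P(\mathcal Z)$ be nonempty and dominated by a $\sigma$-finite measure $\lambda_\theta$. Then, for every $\mu_Z^*\in\mathcal P(\mathcal Z)$,*

$$
T(\theta)=d,\qquad\text{where } d\equiv\inf_{\nu\in\mathrm{co}(\mathcal M_\theta)}\|\mu_Z^*-\nu\|_{\mathrm{TV}}.
$$

*Proof.* Choose a probability measure $\lambda$ with the same null sets as $\mu_Z^*+\lambda_\theta$. To obtain one, partition $\mathcal Z$ into countably many sets of finite positive measure and mix the normalized restrictions with positive weights. All integrals below are with respect to $\lambda$, and $\|f\|\equiv\int|f|$.

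By the Radon–Nikodym theorem, $\mu_Z^*$ and all members of $\mathrm{co}(\mathcal M_\theta)$ have densities with values in $[0,\infty)$. Let $p$ be a density of $\mu_Z^*$, and let $Q$ be the convex set of densities of members of $\mathrm{co}(\mathcal M_\theta)$.

If $\nu$ has density $q\in Q$, then $\|\mu_Z^*-\nu\|_{\mathrm{TV}}=\int(p-q)^+$, because $p-q$ integrates to zero and $\int_B(p-q)$ is largest at $B=\{p>q\}$. Since $\nu$ is a mixture of model measures, every feature $\phi$ satisfies

$$
\inf_{\mu\in\mathcal M_\theta}\big(\mathrm E_{\mu_Z^*}[\phi]-\mathrm E_\mu[\phi]\big)\le\int\phi\,(p-q)\le\int(p-q)^+.
$$

Hence $T(\theta)\le d$.

For the reverse inequality, fix $\varepsilon>0$ and put $c\equiv d-\varepsilon$. The function $h(x)\equiv\log(1+e^x)$ satisfies $h(x)\ge x^+$ and $h'(x)=\Lambda(x)\in(0,1)$. For integrable $s\ge0$, define

$$
L(s)\equiv\int h\big(\|s\|\,p-s\big)-c\,\|s\|.
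$$

Then $L(0)=\log2$. Since $h$ is $1$-Lipschitz, $L$ is finite and

$$
|L(s)-L(s')|\le(2+|c|)\,\|s-s'\|.
\tag{4}
$$

*Step 1: A lower bound.* The set $S\equiv\{tq:t\ge0,\ q\in Q\}$ contains $0$, and it is closed under addition because $Q$ is convex. For $s=tq\in S$,

$$
L(s)\ge t\int(p-q)^+-ct\ge(d-c)\,t=\varepsilon\|s\|.
\tag{5}
$$

*Step 2: An increasing sequence.* Set $s_1\equiv0$. By (5), $L$ is bounded below on $S$. Given $s_n\in S$, we can therefore choose $s_{n+1}\in s_n+S\subseteq S$ such that

$$
L(s_{n+1})\le L(s_n+r)+2^{-n}\qquad\text{for all }r\in S.
\tag{6}
$$

Taking $r=0$ in (6) and using (5) gives $\varepsilon\|s_n\|\le L(s_n)\le L(0)+1<2$ for all $n$. The sequence $(s_n)$ is pointwise nondecreasing. By monotone convergence, its limit $s$ is integrable and $\|s-s_n\|\to0$. Redefine $s$ to be zero on the measurable null set where it is infinite. For fixed $r$, let $n\to\infty$ in (6) and use (4) to obtain

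$$
L(s)\le L(s+r)\qquad\text{for all }r\in S.
\tag{7}
$$

*Step 3: A derivative.* Put $u\equiv\|s\|\,p-s$ and $\phi\equiv\Lambda(u)\in\Phi_b(\mathcal Z)$. Take any $\mu\in\mathcal M_\theta$, with density $q$. For $t>0$ we have $\|s+tq\|=\|s\|+t$, so (7) with $r=tq$ reads

$$
\int\frac{h\big(u+t(p-q)\big)-h(u)}{t}\ \ge\ c.
$$

The integrand is bounded in absolute value by $|p-q|$ and tends to $\phi\,(p-q)$ as $t\downarrow0$. By dominated convergence,

$$
\mathrm E_{\mu_Z^*}[\phi]-\mathrm E_\mu[\phi]=\int\phi\,(p-q)\ \ge\ c.
$$

The feature $\phi$ does not depend on $\mu$, so $T(\theta)\ge d-\varepsilon$. As $\varepsilon>0$ was arbitrary, $T(\theta)=d$. ∎

## References

Borwein, J. M., and A. S. Lewis (2000): *Convex Analysis and Nonlinear Optimization: Theory and Examples*. Springer.

Botosaru, I., I. Loh, and C. Muris (2024): "An Adversarial Approach to Identification," arXiv:2411.04239.

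Botosaru, I., I. Loh, and C. Muris (2026): "An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference," arXiv:2609.32076.

Brézis, H., and F. E. Browder (1976): "A General Principle on Ordered Sets in Nonlinear Functional Analysis," *Advances in Mathematics*, 21, 355–364.

Dodu, J., and M. Morillon (1999): "The Hahn–Banach Property and the Axiom of Choice," *Mathematical Logic Quarterly*, 45, 299–314.

Ekeland, I. (1974): "On the Variational Principle," *Journal of Mathematical Analysis and Applications*, 47, 324–353.

Friedman, J., T. Hastie, and R. Tibshirani (2000): "Additive Logistic Regression: A Statistical View of Boosting," *Annals of Statistics*, 28, 337–407.

Klein, I., and G. Köstenberger (2026): "Can the $L^1$–$L^\infty$ Duality Be Restored for Non-Dominated Families of Probability Measures?" arXiv:2605.04912.

Kraft, C. (1955): "Some Conditions for Consistency and Uniform Consistency of Statistical Procedures," *University of California Publications in Statistics*, 2, 125–142.

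Larsson, M., A. Ramdas, and J. Ruf (2026): "A Complete Characterization of Testable Hypotheses," arXiv:2601.05217.

Le Cam, L. (1986): *Asymptotic Methods in Statistical Decision Theory*. Springer.

Rogers, L. C. G. (1994): "Equivalent Martingale Measures and No-Arbitrage," *Stochastics and Stochastics Reports*, 51, 41–49.
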